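\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bool}{\{0,1\}}
\newcommand{\cube}{\{0,1\}^n}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\Find}{\mathrm{Find}}

\title{A Simpler Quantum Algorithm for Distribution-Free Junta Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belovs (2019) showed that $k$-juntas have a one-sided distribution-free quantum tester
that uses $O(k/\eps)$ membership queries and classical samples.
We give a short, self-contained proof of this theorem.

The new ingredient is a parity measurement. It yields an error-free replacement for
binary search that spends at most three queries per relevant variable found.
\end{abstract}

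\section{Introduction}

A property tester inspects a small part of a large object. It has to accept if the object
has a given property, and to reject if the object is far from having it.
Quantum queries can make this task cheaper; see the survey~\cite{MW}.
This paper simplifies one result of this kind.

\paragraph{Junta Testing.}
A function $f\colon\cube\to\bool$ is a \emph{$k$-junta} if at most $k$ of its variables
affect its value. Testers for this property were first studied under the uniform
distribution, by Fischer et al.~\cite{FKRSS}. For distance parameter $\eps$, the classical
tester of Blais~\cite{Blais} makes $O(k/\eps+k\log k)$ queries, and
Sa\u{g}lam~\cite{Saglam} proved a lower bound of $\Omega(k\log k)$.
On the quantum side, At{\i}c{\i} and Servedio~\cite{AS} obtained $O(k/\eps)$ by
collecting relevant variables with Fourier sampling. Ambainis et al.~\cite{ABRW} reduced
this to $O(\sqrt{k/\eps}\log k)$, and Bao, Gao, and Yao~\cite{BGY} removed the logarithm.

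\paragraph{Distribution-free testing.}
In the model of Goldreich, Goldwasser, and Ron~\cite{GGR}, the input also includes an
arbitrary distribution $\cD$ on $\cube$, which the tester sees only through independent
samples. We call $f$ \emph{$\eps$-far} from $k$-juntas with respect to $\cD$ if every
$k$-junta $h$ satisfies $\Pr_{x\sim\cD}[f(x)\ne h(x)]\ge\eps$.
Liu et al.~\cite{LCSSX} gave a classical one-sided tester in this model with
$\widetilde O(k^2)/\eps$ queries. Belovs~\cite{Belovs} then gave a quantum one with
$O(k/\eps)$ queries.

\paragraph{Results.}
We reprove the main theorem of~\cite{Belovs}, in the same model and with explicit constants.

\begin{thm}\label{thm:main}
Let $k\ge1$ be an integer, $0<\eps\le1$, and $m=\lceil 2(k+1)/\eps\rceil$.
There is a quantum algorithm with the following properties for every $f\colon\cube\to\bool$
and every distribution $\cD$ on $\cube$.
\begin{itemize}
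\item In every execution, it draws at most $m$ classical samples from $\cD$ and makes at
most $m+3k=O(k/\eps)$ quantum membership queries to $f$.
\item It always accepts when $f$ is a $k$-junta.
\item Its acceptance probability is at most $1/2$ when $f$ is $\eps$-far from $k$-juntas
with respect to~$\cD$.
\end{itemize}
\end{thm}

The difficulty is to turn two inputs with different values of $f$ into relevant variables
without paying for a binary search. Belovs tries two operations on the subcube spanned by
these inputs. One is Fourier sampling, which is likely to reveal a relevant variable if
$f$ is far from constant on the subcube. The other is to pick a random pair of opposite
vertices. If $f$ is close to constant, their values are likely to be equal, and such a pair
splits the problem in two. Either operation can fail, so the analysis follows the random
growth of a potential function on a collection of unfinished subcubes.

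We keep these two kinds of progress, but let a measurement choose between them.
It projects $(-1)^f$ onto its odd or its even part under the exchange of opposite vertices.
A Fourier sample of the odd part is \emph{never} empty. The even part is supported
\emph{only} on opposite pairs with equal values. Thus neither operation can fail, and a
single induction analyses the whole search.

\paragraph{Related Results.}
The closest work is~\cite{Belovs}. From it we take Fourier sampling on subcubes and the
rule for splitting a subcube; the idea of splitting blocks of variables is already
in~\cite{LCSSX}. Our outer loop follows the $O(k/\eps+k\log n)$-query warm-up tester
of~\cite[Section~3]{LCSSX}. In that loop we set the undiscovered variables to zero, as
Bshouty~\cite{Bshouty} does, instead of randomising them. That any fixed setting of these
variables works is observed in the proof of~\cite[Lemma~5]{Bshouty}, and this way of
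discovering variables goes back to attribute-efficient learning~\cite{BHL}.
Our contribution is the use of the odd/even measurement and the resulting
Lemma~\ref{lem:find}, which we have not seen elsewhere.

Classically, Bshouty's tester has two-sided error and complexity
$O((k/\eps)\log(k/\eps))$, and Zhang~\cite{Zhang} gives a one-sided tester with complexity
$O(k^2\log(k+1)+k/\eps)$. By Sa\u{g}lam's lower bound, no classical tester can match
Theorem~\ref{thm:main}.

\section{Preliminaries}

Let $[n]=\{1,\dots,n\}$. Given $x\in\cube$ and $S\subseteq[n]$, we obtain $x^S$ from $x$
by negating the bits in $S$, and $x_S$ by setting the bits outside $S$ to zero.
We put $I(x,y)=\{i: x_i\ne y_i\}$. Variable $i$ is \emph{relevant} if
$f(x)\ne f(x^{\{i\}})$ for some $x$. A $k$-junta has at most $k$ relevant variables.

A \emph{query} applies the unitary $\ket x\mapsto(-1)^{f(x)}\ket x$.
One query decides whether $f(x)=f(y)$, by Deutsch's algorithm~\cite{CEMM}. Indeed, for
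$x\neq y$, it maps $\ket x+\ket y$ to $\pm(\ket x+\ket y)$ if the values are equal, and
to the orthogonal vector $\pm(\ket x-\ket y)$ otherwise.

For $I\subseteq[n]$, let $X_I$ be the operator $\ket z\mapsto\ket{z^I}$, and write $X_i$
for $X_{\{i\}}$. These operators are Hermitian, commute, square to the identity, and
satisfy $X_I=\prod_{i\in I}X_i$. \emph{Measuring} $X_I$ in a state $\psi$ gives outcome
$\pm1$ with probability $\|(\psi\pm X_I\psi)/2\|^2$ and leaves a state proportional to
$\psi\pm X_I\psi$. This takes no queries: apply Hadamard gates to the qubits in $I$,
compute their parity into an ancilla, measure the ancilla, and apply the Hadamard gates
again. Measuring each $X_i$ separately is the usual Fourier sampling.

\section{The Algorithm}

The tester is Algorithm~\ref{alg:main}. It collects relevant variables in a set $S$.
Whenever a sample shows that $f$ depends on a variable outside $S$, it calls the recursive
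subroutine $\Find$ of Algorithm~\ref{alg:find}.

\begin{algorithm}[H]
\caption{The tester}\label{alg:main}
\begin{enumerate}
\item Start with $S=\emptyset$.
\item Repeat $m$ times: draw $x\sim\cD$, and if $f(x)\ne f(x_S)$, let
$S\gets S\cup\Find(x,x_S)$.
\item Accept if and only if $|S|\le k$.
\end{enumerate}
\emph{Cut-off:} instead of making query number $m+3k+1$, counting those in $\Find$,
stop and reject.
\end{algorithm}

\begin{algorithm}[H]
\caption{$\Find(x,y)$, for inputs with $f(x)\ne f(y)$}\label{alg:find}
\begin{enumerate}
\item Let $I=I(x,y)$, and let $B=\{x^T: T\subseteq I\}$ be the subcube spanned by $x$ and
$y$. With one query, prepare
\[
\psi=\frac1{\sqrt{|B|}}\sum_{z\in B}(-1)^{f(z)}\ket z ,
\]
and measure $X_I$.
\item If the outcome is $-1$, measure $X_i$ for each $i\in I$. Return the set of all $i$
that give $-1$.
\item If the outcome is $+1$, measure in the standard basis to get a string $z$.
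With one query, compare $f(z)$ to $f(x)$, and choose $w\in\{x,y\}$ with $f(w)\ne f(z)$.
Return $\Find(w,z)\cup\Find(w,z^I)$.
\end{enumerate}
\end{algorithm}

\begin{lem}\label{lem:find}
If $f(x)\ne f(y)$, then every execution of $\Find(x,y)$ returns a non-empty set
$R\subseteq I(x,y)$ of relevant variables and makes at most $3|R|-2$ queries.
\end{lem}

\begin{proof}
We use strong induction on $|I|$.

Suppose the outcome in Step~1 is $-1$. As $X_I=\prod_{i\in I}X_i$, the outcomes in Step~2
multiply to $-1$, so $R\ne\emptyset$. If $i\in I$ is not relevant, then $X_i\psi=\psi$.
All the measured operators commute with $X_i$, so the state stays fixed by $X_i$, and
$i\notin R$. The number of queries is $1\le3|R|-2$.

Suppose the outcome is $+1$. The state is then proportional to
\[
\psi+X_I\psi=\frac1{\sqrt{|B|}}\sum_{z\in B}\Bigl((-1)^{f(z)}+(-1)^{f(z^I)}\Bigr)\ket z .
\]
Hence the measured string $z$ lies in $B$, and $f(z^I)=f(z)\ne f(w)$. So both recursive
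calls satisfy the hypothesis of the lemma. Since $w,z\in B$, the sets $I(w,z)$ and
$I(w,z^I)$ partition $I$. Neither is empty, because $w\ne z$ and $w\ne z^I$, so both are
smaller than $I$. (In particular, this outcome cannot occur when $|I|=1$.)
By induction, the two calls return disjoint non-empty sets $R_1,R_2\subseteq I$ of relevant
variables, and the total number of queries is at most
\[
2+(3|R_1|-2)+(3|R_2|-2)=3|R|-2. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The bounds on samples and queries hold by construction.

Consider Algorithm~\ref{alg:main} without the cut-off. The strings $x$ and $x_S$ differ only
outside $S$. By Lemma~\ref{lem:find}, each call $\Find(x,x_S)$ therefore enlarges $S$, adds
only relevant variables, and costs at most three queries per added variable.
Hence a $k$-junta is always accepted. Also, an accepting execution makes at most $m+3k$
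queries, so the cut-off never changes the answer and we may continue to ignore it.

Now let $f$ be $\eps$-far from $k$-juntas with respect to $\cD$, and let $p$ be the
acceptance probability. Call an iteration of Step~2 \emph{useful} if it starts with
$|S|\le k$ and enlarges $S$. An execution has at most $k+1$ useful iterations.
As $S$ only grows, each iteration starts with $|S|\le k$ with probability at least $p$.
For any such $S$, the function $x\mapsto f(x_S)$ is a $k$-junta, so the fresh sample
satisfies $f(x)\ne f(x_S)$ with probability at least $\eps$. Thus each iteration is useful
with probability at least $p\eps$. Taking expectations gives $mp\eps\le k+1$, whence
$p\le1/2$.
\end{proof}

\section{Discussion}

Three parts of the argument in~\cite{Belovs} are no longer needed.
The odd/even measurement removes the case analysis on the distance to a constant function,
along with its probability estimates.
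Since the search never fails, the count $3|R|-2$ replaces the collection of subcubes, its
invariants, and the potential function.
Finally, comparing $x$ with $x_S$ lets us apply the definition of distance directly, which
removes the lemma imported from~\cite{LCSSX} and the subroutine that amplifies it.

The algorithm of~\cite{Belovs} uses Fourier sampling as a black box, while ours measures
the parity of the sample first. This needs one ancilla and $O(n)$ extra gates per call,
and no additional access to $f$ or $\cD$.

Lemma~\ref{lem:find} does not involve $k$, $\eps$, or $\cD$, so it may be of use in other
algorithms that locate relevant variables by binary search. It has no classical
counterpart with $O(|R|)$ queries: the proof above would turn one into a classical
$O(k/\eps)$-query tester, contradicting~\cite{Saglam}.

\end{document}
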